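\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{{\bm x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOmega}{\widetilde{\Omega}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\SliceZoom}{\mathsf{SliceAndZoom}}
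\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lap}{Lap}

\title{On Private Convex Optimization Without Conditioning:\\ Tight Bounds for Quasi-Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the error of $(\eps,\delta)$-differentially private minimization of a sensitivity-one function with convex sublevel sets. In dimension $d$, with $H$ bits of precision per coordinate, it is $\tTheta(d\sqrt{\min\{d,H\}}/\eps)$. The known bounds were $\Omega(d/\eps)$ and $\tO(\min\{dH,d^{3/2}\}/\eps)$. In particular, the cost of approximate privacy can exceed the number of parameters by a polynomial factor. The same rate governs the conversion of arbitrary estimators into private ones with a convex hull guarantee.

The lower bound comes from showing that privacy noise compounds when the geometry of the problem depends on the data. This also happens in user-level Gaussian least squares. With $n$ users holding $m$ samples each and no bound on the conditioning, the excess risk is $\exp(\Omega(\min\{d,d^2/(\eps^2n^2m)\}))$ once $n$ is below a small multiple of $d/(\eps\sqrt m)$.
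\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{DMNS06} limits what the output of an algorithm reveals about any one contributor. Under \emph{user-level} DP a contributor may hold many records, all of which are protected together.

For Lipschitz convex losses on a bounded domain, user-level private optimization is well understood. Following \citet{Levy21}, \citet{Ghazi23} obtained nearly optimal excess risk with a number of users that does not depend on the dimension. They used a generic output perturbation method for estimators that move little, in Euclidean norm, when users are deleted. Later work made such rates efficient and allowed heavy tails~\citep{AL24,LLA24,Lowy26}. These guarantees are all expressed through a norm that is fixed in advance, and they deteriorate when the problem is badly conditioned in that norm.

What does convexity give when no such norm is available? The standard abstraction is \emph{private quasi-convex optimization}~\citep{BNS13}: the objective has convex sublevel sets, and one user changes its values by at most one. Examples are the negated Tukey depth and the logarithm of a convex loss that each user changes by a bounded factor. Another is the number of users one must change before a point enters the convex hull of an estimator's outputs. The problem underlies the private algorithms of \citet{BMNS19} and \citet{KMST20} for center points and halfspaces. It was recently revisited by \citet{NTY25} and \citet{AAS26}.

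The one-dimensional case was essentially settled by \citet{CLNSS23}. In dimension $d$, with $H$ bits of precision, the exponential mechanism~\citep{MT07} has error $O(dH/\eps)$, and fixing one coordinate at a time has error $\tO(d^{3/2}/\eps)$. We know of no earlier lower bound that is superlinear in $d$. For objectives that are themselves convex, $O(d/\eps)$ is achievable at every precision~\citep{BST14}, so one might expect the same here. We show that this is false, and we find the right bound at every precision.

\subsection{Background}

A dataset $\bx=(\bx_1,\dots,\bx_n)$ has one entry per user. Two datasets are \emph{neighbors} if they differ in one entry. Random variables $Y,Y'$ are \emph{$(\eps,\delta)$-close} if $\Pr[Y\in E]\le e^\eps\Pr[Y'\in E]+\delta$ for all events $E$, and likewise with $Y,Y'$ exchanged. A mechanism is \emph{$(\eps,\delta)$-DP} if its outputs on neighbors are $(\eps,\delta)$-close. Throughout, $\eps\in(0,1]$ and $\delta\in(0,1/2]$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants.

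\begin{definition}[Private Quasi-Convex Optimization]\label{def:qco}
An \emph{objective} is a bounded function $q:[0,1]^d\to\R$ whose sublevel sets are closed and convex. Objectives $q,q'$ are \emph{neighbors} if $\|q-q'\|_\infty\le1$. A mechanism from objectives to $[0,1]^d$ has \emph{error $r$ at precision $H$} if for every $q$, with probability at least $0.9$, its output is within $\ell_\infty$-distance $2^{-H}$ of $\{\theta:q(\theta)\le\min q+r\}$.
\end{definition}

As in \citet{CLNSS23}, the mechanism sees the data through $q$. Mechanisms that see the dataset itself are treated in Section~\ref{sec:hull}. The notation $\tO,\tOmega,\tTheta$ hides factors polynomial in $\log(d/(\eps\delta))$ and in $2^{\log^*H}$.

We use advanced composition~\citep{DRV10}: for $\eps_1\le1$, an adaptive composition of $k$ mechanisms that are each $(\eps_1,\delta_1)$-DP is $(\eps_1\sqrt{2k\ln(1/\delta')}+2k\eps_1^2,\ k\delta_1+\delta')$-DP.

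\subsection{Our Results}

\textbf{Quasi-Convex Objectives.} Our main result is the following; see also Table~\ref{tab}.

\begin{theorem}\label{thm:main}
For all $d\ge1$, $H\ge4$ and $\delta\le\eps/(100d)$, the optimal error of $(\eps,\delta)$-DP quasi-convex optimization at precision $H$ is
\[
\tTheta\left(\frac{d\sqrt{\min\{d,H\}}}{\eps}\right).
\]
If $H\ge Cd\log(d/\eps)$ and $d\ge C\log^4(2d/\eps)$, the error is $\Omega(d^{3/2}/\eps)$, with no logarithmic loss.
\end{theorem}

The new upper bound is Theorem~\ref{thm:upper} and the new lower bound is Theorem~\ref{thm:lower}. Theorem~\ref{thm:main} follows from these and the two known bounds in Proposition~\ref{prop:known}.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Precision & Previous lower bound & Previous upper bound & Our results\\
\midrule
$H\le\sqrt d$ & $\Omega(d)$ & $O(dH)$ & $\tTheta(d\sqrt H)$\\
$\sqrt d\le H\le d$ & $\Omega(d)$ & $\tO(d^{3/2})$ & $\tTheta(d\sqrt H)$\\
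$H\ge d$ & $\Omega(d)$ & $\tO(d^{3/2})$ & $\tTheta(d^{3/2})$\\
\bottomrule
\end{tabular}
\caption{Error of private quasi-convex optimization, omitting a common factor $1/\eps$.}\label{tab}
\end{table}

\textbf{Arbitrary Estimators.} A norm-free counterpart of output perturbation would take any estimator $f$ and privately return a convex combination of its values on datasets within $r$ changes of the input. For every convex loss at once, such a point is as good as the worst of those values. We show that the best radius $r$ that works for all $f$ and all $n$ is again $\tTheta(d\sqrt{\min\{d,H\}}/\eps)$ (Theorem~\ref{thm:hull}). The lower bound holds for a fixed empirical risk minimizer and for mechanisms with full access to the data, though it uses a very large $n$.

\textbf{User-Level Least Squares.} The obstruction behind our lower bound also appears with i.i.d.\ data and a convex quadratic loss. In Gaussian linear regression with unit noise and unrestricted covariance, every user-level DP algorithm has excess risk exponential in $\min\{d,d^2/(\eps^2n^2m)\}$ whenever this quantity exceeds a constant (Theorem~\ref{thm:ls}). For example, let $m=2d$, so that each user alone can achieve constant excess risk. With $n=d^{0.4}$ users, privacy forces excess risk $\exp(\Omega(d^{0.2}))$. So without conditioning assumptions, a dimension-free number of such users cannot achieve even polynomial risk.

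\section{Technical Overview}

\textbf{Compounding Noise.} Let $y=(y_0,\dots,y_d)$ be a unit lower triangular transform of $(1,\theta)$, so $y_0=1$, and let $q(\theta)=s^{-1}\ln\|y\|_\infty$. Replacing each $y_j$ by $y_j\pm sy_{j-1}$ changes $q$ by $O(1)$. To hide all $d$ signs, a mechanism should put noise of size about $(s\sqrt d/\eps)|y_{j-1}|$ in $y_j$. Thus the noise in one coordinate sets the sensitivity of the next. For $s=C\eps/\sqrt d$ the noise doubles at each step, and the error is about $d/s$, which is of order $d^{3/2}/\eps$. The mechanism cannot evade this by ignoring the change, provided the transform is drawn from a nearly invariant prior.

\textbf{Bounded Precision.} With $H$ bits there is room for only $k\approx H$ doublings. We therefore group the coordinates into $k$ bands of size $b\approx d/k$, and we want the noise to double already at $s\approx\eps/(b\sqrt k)$. To achieve this, we hide the transform and give each of $n$ users $m$ Gaussian samples whose covariance encodes it. A fingerprinting argument shows that the noise doubles if $n\sqrt m\lesssim b\sqrt k/\eps$. Meanwhile, a trimmed mean over users estimates $\|y\|$ with relative sensitivity $s\approx1/(n\sqrt m)$, as required.

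This estimate needs more users than dimensions, which would be too many. So we apply it separately to short windows of $O(\log(d/\eps))$ bands. Consecutive windows are joined by weak links that lose a polynomial factor, and the doublings inside a window recover this loss.

\textbf{The Algorithm.} We spend one round of composition per bit. In each round, an exponential mechanism selects a set of coordinates together with their values. Its base measure strongly favors large sets. As a result, the near-minimizers in the remaining slice have a small diameter, since otherwise convexity would have made it more likely to fix one more coordinate. We then halve the search box by output perturbation. Error is incurred only when a coordinate is fixed, which happens at most $d$ times.

\textbf{Comparison to Previous Work.} The correlation argument in Lemma~\ref{lem:compound} is the fingerprinting method~\citep{BUV14,DSSUV15}, in the score form of \citet{CWZ23}; see \citet{KMS22} for its use with Gaussian covariances. Averaging over a nearly invariant prior on a triangular group is the classical Hunt--Stein idea. The $1/\sqrt m$ gain in sensitivity is the one exploited by \citet{Levy21} and \citet{Ghazi23}, used here to build a hard instance. Our algorithm uses propose-test-release~\citep{DL09}, and the objective in Section~\ref{sec:hull} is a convexified inverse sensitivity~\citep{AD20}. The new steps are to fingerprint \emph{ratios} of consecutive residuals so that the bounds multiply, to chain short windows, and to choose adaptively how many coordinates to fix.

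\section{An Algorithm for Quasi-Convex Objectives}

\begin{theorem}\label{thm:upper}
For every integer $H\ge1$, Algorithm~\ref{alg} is $(\eps,\delta)$-DP and has error
\[
O\left(\frac{d\sqrt{H\log(1/\delta)}\,\log(dH/\delta)}{\eps}\right)
\]
at precision $H$. Its failure probability is at most $\delta/10$.
\end{theorem}

For a box $\cB$, a set $S\subseteq[d]$ and a point $u$ in the projection of $\cB$ onto $S$, let
\[
q_\cB(S,u):=\min\{q(\theta):\theta\in\cB,\ \theta_S=u\}.
\]
Densities on pairs $(S,u)$ are taken with respect to counting measure in $S$ and Lebesgue measure in $u$, with unit mass when $S=\emptyset$.

\begin{algorithm}[ht]
\caption{$\SliceZoom_{\eps,\delta,H}(q)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Objective $q$
\STATE \textbf{Parameters:} $\eps_0=\frac{\eps}{10\sqrt{H\ln(2/\delta)}}$, \ $\delta_0=\frac{\delta}{30H}$, \ $\kappa=\frac2{\eps_0}\ln\frac1{\delta_0}$
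\STATE $\cB\gets[0,1]^d$, \ $I\gets[d]$
\FOR{$\sigma=1,2^{-1},\dots,2^{-(H-1)}$}
\STATE $\tau\gets\delta_0^6\sigma/(32d^2)$, \ $\Delta\gets\delta_0\sigma/(4d)$
\STATE Sample $(S,u)$, $S\subseteq I$, with density proportional to $p(S,u):=\tau^{-|S|}e^{-\eps_0q_\cB(S,u)}$\label{l:slice}
\STATE $\cB\gets\{\theta\in\cB:\theta_S=u\}$, \ $I\gets I\setminus S$
\STATE $t(q)\gets\min\big\{2+2\kappa,\ \inf\{t\ge0:\diam_\infty\{\theta\in\cB:q(\theta)\le\min_\cB q+t\}>\Delta\}\big\}$
\STATE \textbf{if} $t(q)+\Lap(2/\eps_0)\le2+\kappa$ \textbf{then return} the center of $\cB$\label{l:test}
\STATE $z\gets\theta^*_I+\mathrm{Unif}([-\sigma/4,\sigma/4]^I)$, where $\theta^*$ minimizes $q$ on $\cB$\label{l:pert}
\STATE $\cB\gets\{\theta\in\cB:\|\theta_I-z\|_\infty\le\sigma/4\}$\label{l:zoom}
\ENDFOR
\RETURN the center of $\cB$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
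\textbf{Privacy Analysis.} Fix neighbors $q,q'$ and the state at the start of a round. Line~\ref{l:slice} is an exponential mechanism and is $2\eps_0$-DP. Now fix its output. Within $\cB$,
\[
\{q'\le\textstyle\min_\cB q'+t\}\subseteq\{q\le\min_\cB q+t+2\},
\]
and symmetrically. Hence $|t(q)-t(q')|\le2$, and the test on line~\ref{l:test} is $\eps_0$-DP.

If $t(q)\le2$, the run on $q$ reaches line~\ref{l:pert} with probability at most $\delta_0/2$. If $t(q)>2$, the minimizers of $q$ and $q'$ are within $\ell_\infty$-distance $\Delta$. The two laws of $z$ are then within total variation distance $2d\Delta/\sigma=\delta_0/2$. So each round is $(3\eps_0,\delta_0)$-DP, and advanced composition with $\delta'=\delta/2$ gives $(\eps,\delta)$-DP.

\textbf{Accuracy Analysis.} At the start of a round, every side of $\cB$ has length at most $\sigma$. Let $Z$ be the total mass of $p$ and let $\mu:=\min_\cB q$. The term $S=\emptyset$ gives $Z\ge e^{-\eps_0\mu}$. With $\lambda:=\eps_0^{-1}\ln(64d^3/\delta_0^7)$,
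\begin{equation}\label{eq:loss}
\Pr\big[q_\cB(S,u)>\mu+\lambda|S|\big]\le\sum_{j\ge1}\left(\frac{d\sigma}{\tau}e^{-\eps_0\lambda}\right)^j=\sum_{j\ge1}(\delta_0/2)^j\le\delta_0 .
\end{equation}

Call $(S,u)$ \emph{wide} if it leads to $t(q)<2+2\kappa$. In that case, the points of the slice with value at most $q_\cB(S,u)+2+2\kappa$ form a convex set of diameter more than $\Delta$. Its projection onto some coordinate $i\in I\setminus S$ is an interval of length more than $\Delta$. Since $e^{\eps_0(2+2\kappa)}\le8\delta_0^{-4}$,
\[
\sum_{i\in I\setminus S}\int p\big(S\cup\{i\},(u,u_i)\big)\,du_i\ \ge\ \frac{\Delta}{\tau}\cdot\frac{\delta_0^4}{8}\cdot p(S,u)=\frac d{\delta_0}\,p(S,u).
\]
Sum and integrate this over wide pairs. A given set arises as $S\cup\{i\}$ in at most $d$ ways, so the left side totals at most $dZ$. Thus $(S,u)$ is wide with probability at most $\delta_0$. If it is not wide, line~\ref{l:test} stops the algorithm with probability $\delta_0/2$.

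Line~\ref{l:zoom} retains $\theta^*$, so it does not change $\min_\cB q$. With probability at least $1-3H\delta_0=1-\delta/10$, all rounds are completed and the event in \eqref{eq:loss} never occurs. The sets $S$ from different rounds are disjoint. So the final box, whose sides are at most $2^{-H}$, contains a point of value at most $\min q+d\lambda$.
\end{proof}

\section{Compounding Noise under User-Level Privacy}\label{sec:compound}

In \emph{Gaussian linear regression}, a sample is $(a,t)$, where $a\sim\cN(0,\Sigma)$ in $\R^d$ and $t=\langle\theta^*,a\rangle+\cN(0,1)$. The loss is $(t-\langle\theta,a\rangle)^2$. Each of $n$ users holds $m$ i.i.d.\ samples.

\begin{theorem}\label{thm:ls}
Let $\delta\le\eps/d$, and suppose that
\[
J:=\left\lfloor\min\left\{\frac d4,\ \frac{d^2}{(800\eps n)^2m}\right\}\right\rfloor\ge1 .
\]
For every user-level $(\eps,\delta)$-DP algorithm there are $\Sigma,\theta^*$ for which its excess population risk is at least $4^J-1$ with probability at least $0.9$.
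\end{theorem}

We prove this through a more general lemma, which is also the core of Section~\ref{sec:lower}.

\subsection{A Triangular Prior \& The Compounding Lemma}

Given a partition of the coordinates into ordered blocks, let $\cT(L)$ be the following distribution on matrices. Diagonal blocks are the identity, and blocks above the diagonal are zero. The remaining entries are independent, with law $\cN(0,L^{2(j-j')})$ in block $(j,j')$.

Fix integers $W,J\ge1$ and $b\ge2$, and let $D:=b(J+1)$ and $k:=WJ$. Split $\R^D$ into \emph{bands} $0,\dots,J$ of size $b$. For each \emph{window} $w\in[W]$, independently draw $U_w\sim\cT(L)$, with the bands as blocks. User $i$ holds
\[
\bx_i:=(G_{i,w}U_w)_{w\in[W]},
\]
where the $G_{i,w}$ are independent $m\times D$ standard Gaussian matrices. That is, for each $w$ the user has $m$ samples $U_w^\top g$ with $g\sim\cN(0,I_D)$.

Let $\cA$ be a randomized map from $\bx$ to vectors $v_1,\dots,v_W\in\R^D$. Write $y_w:=U_wv_w$, and let $y_{w,j}\in\R^b$ be its $j$th band.

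\begin{lemma}\label{lem:compound}
Suppose that $\cG$ is an event, determined by $(U,\bx)$ and of probability at least $1-\eta$, on which $\cA(\bx)$ and $\cA(\bx')$ are $(\eps,\delta)$-close for every neighbor $\bx'$ of $\bx$. Suppose also that
\[
200\,\eps n\sqrt m\le b\sqrt k,\qquad \delta+\sqrt\eta\le\frac{\eps}{b\sqrt k},\qquad L\ge\frac{kb^{3/2}}\eps .
\]
Then, with probability at least $0.9$, we have $\prod_w\|y_{w,J}\|\ge2^k\prod_w\|y_{w,0}\|$.
\end{lemma}

\begin{proof}
For $j\in[J]$, let $\rho_{w,j}:=\|y_{w,j-1}\|/\|y_{w,j}\|$. We take this to be $0$ if the numerator vanishes, and $\infty$ if only the denominator does. We will show that
\begin{equation}\label{eq:goal}
\textstyle\sum_{w,j}\E[\rho_{w,j}]\le k/20 .
\end{equation}
Markov's inequality then gives $\sum\rho_{w,j}\le k/2$ with probability at least $0.9$. If some $y_{w,0}$ is zero, the conclusion is trivial. Otherwise all bands are nonzero, because the ratios are finite, and the AM--GM inequality gives $\prod\rho_{w,j}\le2^{-k}$, as claimed.

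\textbf{Integration by Parts.} Fix $w$ and $j$, and drop $w$ from the notation. Let $E$ be a $b\times b$ matrix, placed in block $(j,j-1)$. Consider the flow $U\mapsto(I+tE)U$, with $\bx$ and $v$ held fixed. It translates block row $j$ of $U$ in a direction determined by block row $j-1$, so it preserves Lebesgue measure. It sends $y_j$ to $y_j+tEy_{j-1}$ and fixes $y_{j-1}$.

A sample $z$ has density proportional to $\exp(-\|g\|^2/2)$, where $g=U^{-\top}z$, and the flow sends $g$ to $(I-tE^\top)g$. Hence the derivative at $t=0$ of the joint log-density of $(U,\bx)$ is $\langle E,\sum_{i=0}^nS_i\rangle$, where
\[
S_0:=-\sum_{j'<j}L^{-2(j-j')}U_{j,j'}U_{j-1,j'}^\top,\qquad
S_i:=\sum_{\text{rows }g\text{ of }G_i}g_jg_{j-1}^\top\quad(i\in[n]).
\]
Here $U_{j,j'}$ is a block of $U$ and $g_j$ is a band of $g$. In each sum the terms are centered and uncorrelated, so
\begin{equation}\label{eq:scores}
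\E\|S_0\|_F^2\le Jb^3/L^2,\qquad\E\|S_i\|_F^2=mb^2 .
\end{equation}

For $\tau>0$, let $\psi(u):=u/\sqrt{\|u\|^2+\tau^2}$ on $\R^b$. It satisfies $\operatorname{div}\psi(u)\ge(b-1)/\sqrt{\|u\|^2+\tau^2}$. Define
\[
V:=\psi\left(\frac{y_j}{\|y_{j-1}\|}\right)\frac{y_{j-1}^\top}{\|y_{j-1}\|},\qquad
\rho^\tau:=\frac{\|y_{j-1}\|}{\sqrt{\|y_j\|^2+\tau^2\|y_{j-1}\|^2}},
\]
both being zero if $y_{j-1}=0$. Note that $\|V\|_F\le1$.

For $y_{j-1}\ne0$, the derivative of the entry $V_{\alpha\beta}$ along the flow with $E=e_\alpha e_\beta^\top$ is $\partial_\alpha\psi_\alpha\cdot(y_{j-1})_\beta^2/\|y_{j-1}\|^2$. These derivatives are bounded by $1/\tau$, and they sum to $\operatorname{div}\psi$. Given $\bx$, the law of $v$ does not depend on $U$. We may therefore integrate by parts along each flow and sum over $\alpha,\beta$. Restoring the indices, we get
\begin{equation}\label{eq:stein}
(b-1)\sum_{w,j}\E[\rho^\tau_{w,j}]\le\sum_{i=0}^n\E[Z_i],\qquad\text{where }Z_i:=-\sum_{w,j}\langle V_{w,j},S_{i,w,j}\rangle .
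\end{equation}
By \eqref{eq:scores} and the assumption on $L$, we have $\E[Z_0]\le k\sqrt{Jb^3}/L\le\eps\sqrt k$.

\textbf{Applying Privacy.} Fix $i\in[n]$, and obtain $\bx'$ by redrawing user $i$'s Gaussian matrices. Define $Z_i'$ like $Z_i$, with the original $S_{i,w,j}$ but with $V$ computed from $\cA(\bx')$. Given $U$ and $\cA(\bx')$, the terms $g_j^\top V_{w,j}g_{j-1}$ are centered and uncorrelated, and each has variance at most $1$. Thus $\E[Z_i']=0$ and $\E|Z_i'|\le\sqrt{mk}$.

Both $|Z_i|$ and $|Z_i'|$ are at most $B:=\sum_{w,j}\|S_{i,w,j}\|_F$, and $\E[B^2]\le k^2mb^2$. Condition on $(U,\bx,\bx')$. On $\cG$, applying closeness to positive and negative parts gives
\[
\E[Z_i]\le\E[Z_i']+(e^\eps-1)\E|Z_i'|+2\delta B
\]
for the conditional expectations. Outside $\cG$, this holds with $\delta$ replaced by $1$. Averaging and using Cauchy--Schwarz,
\[
\E[Z_i]\le2\eps\sqrt{mk}+2(\delta+\sqrt\eta)\,kb\sqrt m\le4\eps\sqrt{mk}.
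\]
Now \eqref{eq:stein} gives $\sum\E[\rho^\tau_{w,j}]\le10\eps n\sqrt{mk}/b\le k/20$. Letting $\tau\downarrow0$ proves \eqref{eq:goal} by monotone convergence.
\end{proof}

\subsection{Least Squares}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Take $W=1$, $b=\lfloor d/(J+1)\rfloor\ge\max\{2,d/(4J)\}$, $L=Jb^{3/2}/\eps$ and $\eta=0$. The numerical hypotheses of Lemma~\ref{lem:compound} hold.

From a sample $z=U^\top g$, form the label $t=z_1$ and the features $a=(z_2,\dots,z_D)$, padded to length $d$ with independent standard Gaussians. The features $z_2,\dots,z_D$ are an invertible linear function of the last $D-1$ coordinates of $g$. The label is the first coordinate of $g$ plus a linear function of the others. So this is a Gaussian regression model with unit noise.

Given the output $\theta$, put $v=(1,-\theta_1,\dots,-\theta_{D-1})$ and $y=Uv$. The population loss of $\theta$ is at least $\E\langle z,v\rangle^2=\|y\|^2$, whereas the optimal loss is $1$. The first coordinate of $y$ is $1$, so Lemma~\ref{lem:compound} gives $\|y\|\ge2^J$ with probability at least $0.9$. The same then holds for some fixed $U$.
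\end{proof}

\section{A Lower Bound for Quasi-Convex Objectives}\label{sec:lower}

It is convenient to work with finitely many inputs. Let $\Gamma:=\{0,2^{-H},\dots,1\}^d$ and $R:=\lceil d^2/\eps\rceil$. Let $\cQ$ be the set of all maps $\Gamma\to\{0,\dots,R\}$, with neighbors as in Definition~\ref{def:qco}. A \emph{hull mechanism with error $r$} takes $q\in\cQ$ and, with probability at least $0.9$, outputs a point within $\ell_\infty$-distance $2^{-H}$ of
\[
\conv\{\theta\in\Gamma:q(\theta)\le\min q+r\}.
\]
The envelope $\bar q(\theta):=\min\{t:\theta\in\conv\{q\le t\}\}$ is an objective, and neighbors have neighboring envelopes. So lower bounds for hull mechanisms apply to Definition~\ref{def:qco}.

\begin{theorem}\label{thm:lower}
Let $\Lambda:=1+\lfloor\log_2(d/\eps)\rfloor$ and $k_0:=\min\{d/4,\ H/(30\Lambda)\}$. If $k_0\ge C\Lambda^4$ and $\delta\le\eps/(100d)$, then every $(\eps,\delta)$-DP hull mechanism has error at least $c\,d\sqrt{k_0}/\eps$.
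\end{theorem}

Let $P:=d/\eps$, which exceeds any desired constant once $C$ is large. We use the model of Section~\ref{sec:compound} with
\[
J=10\Lambda,\quad W=\left\lfloor\frac{k_0}J\right\rfloor,\quad b=\left\lfloor\frac d{W(J+1)}\right\rfloor,\quad n=8D\Lambda,\quad m=\left\lfloor\frac{b^2k}{(200\eps n)^2}\right\rfloor,\quad L=P^2 .
\]
Then $k_0/2\le k\le k_0$, $b\ge2$, and $d/4\le bk\le WD\le d$. Since $n\le88b\Lambda^2$ and $k_0\ge C\Lambda^4$, we have $m\ge48^2$, and hence
\begin{equation}\label{eq:nm}
\frac{b\sqrt k}{400\eps}\le n\sqrt m\le\frac{b\sqrt k}{200\eps}\le\frac P{200}.
\end{equation}
Finally, set $s:=400/(n\sqrt m)$, and note that $s\ge4/P$.

\subsection{A Low-Sensitivity Objective}

For $v\in\R^D$, sort the $n$ numbers $\|G_{i,w}U_wv\|/\sqrt m$. Let $N_w(v)$ be the average of those with ranks $n/4+1,\dots,3n/4$. This is a function of $\bx$ and $v$. Let $\cG$ be the event that, for every $w$:
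\begin{enumerate}
\item[(a)] $\|G_{i,w}\|\le P\sqrt m$ for all $i$;
\item[(b)] for every unit vector $y$, fewer than $n/4$ users $i$ have $\big|\|G_{i,w}y\|-\sqrt m\big|>24$.
\end{enumerate}
The next lemma is a net argument, proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
$\Pr[\cG]\ge1-P^{-4}$.
\end{lemma}

We now join the windows. Independently of everything else, draw $T\sim\cT(P^{11J})$, with a block $0$ of size one followed by $W$ blocks of size $D$. Identify the unit cube affinely with $[-P^{12k},P^{12k}]^d$. For $\theta$ in this cube, define
\[
(v_0,v_1,\dots,v_W):=T\,(1,\theta_1,\dots,\theta_{WD}),\qquad y_w:=U_wv_w,
\]
where $U_0:=1$, so that $y_0=v_0=1$. The hard input is
\[
q_{T,\bx}(\theta):=\min\{R,\lfloor s^{-1}\ln\Phi(\theta)\rfloor\},\qquad\Phi(\theta):=\max\{1,N_1(v_1),\dots,N_W(v_W)\}.
\]

A \emph{link move} is specified by a window $w\in[W]$, a coordinate $\beta$ of $y_{w-1}$, and a number $|t|\le P^{-2}$. It replaces $T$ by $T^t:=(I+E)T$, where $E=t\,U_w^{-1}e_1e_\beta^\top U_{w-1}$ is placed in block $(w,w-1)$. For fixed $\theta$, it adds $t(y_{w-1})_\beta$ to the first coordinate of $y_w$ and changes nothing else.

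\begin{lemma}\label{lem:sens}
On $\cG$, we have $\frac12\|U_wv\|\le N_w(v)\le\frac32\|U_wv\|$ for all $w$ and $v$. Moreover, changing one user's data, or making one link move, turns $q_{T,\bx}$ into a neighbor.
\end{lemma}

\begin{proof}
By (b), the values of ranks $n/4,\dots,3n/4+1$ lie in $(1\pm24/\sqrt m)\|U_wv\|$. This gives the first claim, as $m\ge48^2$.

After one user changes, the value of rank $l$ lies between the old values of ranks $l-1$ and $l+1$. By telescoping, $N_w(v)$ changes by at most
\[
\frac2n\cdot\frac{48}{\sqrt m}\|U_wv\|\le\frac{192}{n\sqrt m}N_w(v).
\]
So $\ln\Phi$ changes by at most $s$ at every point.

Under a link move, (a) shows that each of the $n$ values, and hence $N_w(v_w)$, changes by at most $P|t|\,\|y_{w-1}\|\le2\Phi/P$. So $\ln\Phi$ changes by at most $4/P\le s$.
\end{proof}

\subsection{Chaining the Windows}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
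Let $\cM$ be a private hull mechanism with error $r$; we may assume $r<R$. Draw $\theta\sim\cM(q_{T,\bx})$, and let $y_0,\dots,y_W$ be the associated vectors.

\textbf{Norm Bounds.} With probability at least $0.99$, all Gaussian entries of $U_1,\dots,U_W$ and $T$ are within $P$ standard deviations of zero. Suppose this holds for a matrix drawn from $\cT(L')$ with blocks $0,\dots,l$. Its block $(j,j')$ then has norm at most $(P^2L')^{j-j'}$. By the finite Neumann series, the same block of its inverse has norm at most $(2P^2L')^{j-j'}$. So both matrices have norm at most $(P^3L')^l$, which gives
\begin{equation}\label{eq:norms}
\|U_w^{\pm1}\|\le P^{5J}\ \text{ for all }w,\qquad\|T^{\pm1}\|\le P^{12k}.
\end{equation}

\textbf{Growth Within Windows.} Regard $T$ as internal randomness of the map $\bx\mapsto(v_1,\dots,v_W)$. By \eqref{eq:nm} and Lemmas~\ref{lem:net} and~\ref{lem:sens}, we may apply Lemma~\ref{lem:compound} with $\eta=P^{-4}$. With probability at least $0.9$,
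\begin{equation}\label{eq:within}
\textstyle\prod_{w=1}^W\|y_w\|\ge2^k\prod_{w=1}^W\|y_{w,0}\| .
\end{equation}

\textbf{Loss Across Links.} Condition on $(U,\bx)$ such that $\cG$ and the bounds on $U_w^{\pm1}$ in \eqref{eq:norms} hold. Fix $w$ and $\beta$. A link move has $\|E\|\le P^{10J}$. Given block row $w-1$ of $T$, it shifts the Gaussian block row $w$ by a fixed amount. Therefore
\[
d_{\rm tv}(T^t,T)\le\Big(\sum_{w'<w}P^{-22J(w-w')}\,\E\|ET_{w-1,w'}\|_F^2\Big)^{1/2}\le\frac{\|E\|\sqrt W\,D}{P^{11J}}\le P^{-4}.
\]
Let $F(T)$ be the set of $\theta$ for which $|(y_w)_1|<P^{-4}|(y_{w-1})_\beta|$, where these subscripts denote coordinates. By the last display, Lemma~\ref{lem:sens} and privacy,
\begin{align*}
\Pr[\cM(q_{T,\bx})\in F(T)]&\le\Pr[\cM(q_{T^t,\bx})\in F(T^t)]+P^{-4}\\
&\le e\cdot\Pr[\cM(q_{T,\bx})\in F(T^t)]+\delta+P^{-4}.
\end{align*}
Average over $t$ uniform in $[-P^{-2},P^{-2}]$. For fixed $T$ and $\theta$, the values of $t$ with $\theta\in F(T^t)$ form an interval of length at most $2P^{-4}$. So the left side is at most $4P^{-2}+\delta$.

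There are at most $d$ pairs $(w,\beta)$. By a union bound, with conditional probability at least $0.98$,
\begin{equation}\label{eq:across}
\|y_{w,0}\|\ge P^{-4}\|y_{w-1}\|_\infty\ge P^{-5}\|y_{w-1}\|\qquad\text{for all }w\in[W].
\end{equation}
Since $y_0=1$, this makes every $y_w$ nonzero. Substituting \eqref{eq:across} into \eqref{eq:within} and cancelling gives
\begin{equation}\label{eq:big}
\|y_W\|\ge2^kP^{-5W}\ge2^{k/2}.
\end{equation}

\textbf{Comparison with Accuracy.} With positive probability, $\cG$, \eqref{eq:norms} and \eqref{eq:big} all hold and $\cM$ is accurate. Fix such an outcome. Since $H\ge30k\Lambda$, moving $\theta$ by one grid spacing in $\ell_\infty$ moves each $y_w$ by at most
\[
P^{5J}\cdot P^{12k}\cdot\sqrt d\cdot2P^{12k}2^{-H}\le1/2 .
\]
By \eqref{eq:norms}, the cube contains a point with $v_1=\dots=v_W=0$. The nearest grid point has $\Phi=1$, so $\min q_{T,\bx}=0$.

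By Lemma~\ref{lem:sens}, every grid point of value at most $r$ has $\|y_W\|\le2e^{s(r+1)}$. As $y_W$ is affine in $\theta$, this bound extends to the convex hull of these points. Accuracy and \eqref{eq:big} now give $2^{k/2}\le2e^{s(r+1)}+1/2$. Using \eqref{eq:nm},
\[
r+1\ge\frac k{4s}=\frac{kn\sqrt m}{1600}=\Omega\left(\frac{bk\sqrt k}\eps\right)=\Omega\left(\frac{d\sqrt{k_0}}\eps\right).\qedhere
\]
\end{proof}

\section{Privatizing Arbitrary Estimators}\label{sec:hull}

Let $f:\cX^n\to[0,1]^d$. Let $K_r(\bx)$ be the closed convex hull of the values $f(\bx')$ over all $\bx'$ that differ from $\bx$ in at most $r$ users. A mechanism on $\cX^n$ \emph{privatizes $f$ with radius $r$} if it is $(\eps,\delta)$-DP and, for every $\bx$, its output is within $\ell_\infty$-distance $2^{-H}$ of $K_r(\bx)$ with probability at least $0.9$. It may depend on $f$ and $\bx$ arbitrarily.

\begin{theorem}\label{thm:hull}
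Let $H\ge4$ and $\delta\le\eps/(200d)$. Every $f$ can be privatized with radius $\tO(d\sqrt{\min\{d,H\}}/\eps)$. For all sufficiently large $n$, there is an $f$ that requires radius $\tOmega(d\sqrt{\min\{d,H\}}/\eps)$.
\end{theorem}

\begin{proof}
\textbf{Upper Bound.} Let $q_\bx(\theta)$ be the least $r$ with $\theta\in K_r(\bx)$, or $n+1$ if there is none. This is an objective with minimum $0$. For neighbors we have $K_r(\bx)\subseteq K_{r+1}(\bx')$ and $K_n(\bx)=K_n(\bx')$, so $q_\bx$ and $q_{\bx'}$ are neighbors. Now apply Theorem~\ref{thm:main}.

\textbf{Lower Bound.} Let each user hold a loss $\phi\in\cX:=\{-1,0,1\}^\Gamma$, and let $f$ return a minimizer of the total loss over $\Gamma$. We encode each $q\in\cQ$ as a random dataset whose total loss is $q$.

Let $M:=\lceil200d/\eps\rceil$, and write $\mathbf 1_z$ for the indicator of $z\in\Gamma$. For each $\phi$ other than $0$ and the $\pm\mathbf 1_z$, include $n_\phi$ users with loss $\phi$, where the $n_\phi$ are independent and uniform in $[M]$. Let $h:=q-\sum_\phi n_\phi\phi$. For each $z$, add $|h(z)|$ users with loss $\operatorname{sign}(h(z))\mathbf 1_z$. Pad with zero losses to $n$ users, and order the users at random.

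Let $q'=q+\phi$ be a neighbor with $\phi\ne0$. If $\phi=\pm\mathbf 1_z$, the encodings of $q$ and $q'$ can be coupled to differ in one user. Otherwise, couple them so that $n'_\phi=n_\phi+1$ with probability $1-1/M$, while all other counts agree. On this event $h$ is unchanged, and one zero loss is replaced by $\phi$. So encoding $q$ and then running the mechanism is $(\eps,\delta+1/M)$-DP on $\cQ$.

Changing $r$ users changes the total loss by at most $2r$ at each point. Hence $K_r(\bx)\subseteq\conv\{q\le\min q+4r\}$, and we have built a hull mechanism with error $4r$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:known}(i) finish the proof.
\end{proof}

In this construction, deleting a user is the same as giving that user the zero loss. So the lower bound also covers guarantees stated in terms of deletions.

\section{Discussion \& Open Problems}

Our bounds are information-theoretic. Algorithm~\ref{alg} samples from a mixture over all subsets of coordinates, and we do not know whether its error can be attained in polynomial time. We also have not determined the exact dependence on $\delta$ or on $\log^*H$, and we have not proved an upper bound matching Theorem~\ref{thm:ls}.

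The lower bound in Theorem~\ref{thm:hull} rules out a better radius that is independent of $n$. Its encoding, however, uses a number of users that is doubly exponential in $dH$. It leaves open what a mechanism can gain by inspecting the dataset when $n$ is polynomial in $d$. Likewise, Theorem~\ref{thm:main} limits general-purpose optimizers. Particular problems, such as center points or halfspaces, may admit better algorithms, but these must use more than convex sublevel sets and low sensitivity.

\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

An $m\times D$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt D+t$, except with probability $e^{-t^2/2}$. Take $t=P/2$. Since $nW\le P^2$, condition (a) fails with probability at most $P^2e^{-P^2/8}\le P^{-5}$.

For a fixed unit vector $y$, the vector $\xi:=G_{i,w}y$ is standard Gaussian, and
\[
\E(\|\xi\|-\sqrt m)^2\le\E(\|\xi\|^2-m)^2/m=2 .
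\]
So $\big|\|\xi\|-\sqrt m\big|>23$ with probability at most $2/23^2\le2^{-8}$. The probability that this happens for at least $n/4$ users is at most $2^n(2^{-8})^{n/4}=2^{-n}\le P^{-8D}$.

Take a union bound over the windows and over a $P^{-2}$-net of the unit sphere of size at most $(3P^2)^D$. The total failure probability is at most $WP^{-5D}\le P^{-5}$. Under (a), moving $y$ to the nearest net point changes $\|G_{i,w}y\|$ by at most $\sqrt m/P\le1$. This gives (b). \qed

\section{Known Bounds \& Proof of Theorem~\ref{thm:main}}

Part (i) below is a standard group privacy argument. Part (ii) is the coordinatewise method of \citet{BMNS19} and \citet{KMST20}. We derive both in our formulation for completeness.

\begin{proposition}\label{prop:known}
(i) If $H\ge4$ and $\delta\le\eps/(100d)$, every $(\eps,\delta)$-DP hull mechanism has error $\Omega(d/\eps)$.

(ii) There is an $(\eps,\delta)$-DP mechanism for Definition~\ref{def:qco} with error $\tO(d^{3/2}/\eps)$.
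\end{proposition}

\begin{proof}
(i) Let $t:=\lfloor1/\eps\rfloor$. For $a\in\{0,1\}^d$, let $q_a(\theta):=\lceil t\|\theta-a\|_1\rceil$. Inputs that differ in one bit of $a$ are joined by a path of $t$ neighbors, so the corresponding outputs are $(1,0.03)$-close. For uniform $a$, this gives $\E|\theta_i-a_i|\ge0.97/(1+e)\ge1/4$ for every $i$. On the other hand, error $r$ gives $\E\|\theta-a\|_1\le r/t+d/16+d/10$. Hence $r=\Omega(td)$.

(ii) We use the algorithm RecConcave of \citet{BNS13}, as stated by \citet{KMST20}. It is $(\eps_1,\delta_1)$-DP for sensitivity-one functions $Q$ on an ordered set of size $X$. If $Q$ is quasi-concave and
\[
\max Q\ge r_1:=8^{\log^*X}\cdot\frac{24\log^*X}{\eps_1}\log\frac{192(\log^*X)^2}{\beta\delta_1},
\]
then with probability at least $1-\beta$ it returns an element with $Q\ge r_1/2$. Take $X=2^H$, $\eps_1=c\eps/\sqrt{d\log(1/\delta)}$, $\delta_1=\delta/(2d)$ and $\beta=1/(20d)$.

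First, use the Laplace mechanism with budget $\eps/2$ to release a number $\mu$ that lies in $[\min q,\ \min q+O(1/\eps)]$ with probability at least $0.95$. Divide $[0,1]$ into $2^H$ closed intervals of equal length. For $l=1,\dots,d$, choose an interval $I_l$ by running RecConcave on
\[
Q_l(I):=\mu+\frac{(l+1)r_1}2-\min\{q(\theta):\theta_1\in I_1,\dots,\theta_{l-1}\in I_{l-1},\ \theta_l\in I\}.
\]
This function has sensitivity one, and it is quasi-concave because the sublevel sets of $q$ are convex. By induction, if all steps succeed, the box remaining after step $l$ contains a point of value at most $\mu+lr_1/2$. Output the center of the final box. Privacy follows from advanced composition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, use Theorem~\ref{thm:upper} if $H\le d$, and Proposition~\ref{prop:known}(ii) otherwise. For the lower bound, use Theorem~\ref{thm:lower} if $k_0\ge C\Lambda^4$. Otherwise $\min\{d,H\}=O(\Lambda^5)$, and Proposition~\ref{prop:known}(i) suffices. The last assertion is the case $k_0=d/4$ of Theorem~\ref{thm:lower}.
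\end{proof}

\end{document}
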